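# A Super-Logarithmic Cell-Probe Lower Bound for Maintaining the KSG Mutual Information Estimate on Random Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KSG and the 3KL are two nearest-neighbor estimators of Mutual Information. Vollmer, Rutter and Böhm maintain the bivariate 3KL in time $O(\log n\log\log n)$ per update, and they ask whether the KSG has a lower bound stronger than $\Omega(\log n)$. We show that it does in the cell-probe model, even on random data. Fix the number of neighbors and any bivariate density that is bounded away from zero on some square. Maintaining the KSG estimate of a sliding window of $n$ independent samples within additive error $n^{-7/4-\gamma}$, for any fixed $\gamma>0$, takes $\Omega((\log n/\log\log n)^2)$ expected amortized probes per update. The bound needs no hardness assumption. It allows randomization and a small constant fraction of wrong answers, and it also holds without deletions. For worst-case insertions and deletions, it already holds at error $n^{-1-\gamma}$. Some polynomial accuracy requirement is necessary: for $c<1/3$, a randomized structure achieves error $n^{-c}$ in amortized time $O(\log n\log\log n)$.

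## 1 INTRODUCTION

**Motivation.** Monitoring the dependence between two attributes of a stream requires an estimate of Mutual Information (MI) that follows the data. The standard nearest-neighbor estimator is the KSG of Kraskov, Stögbauer and Grassberger [10]. An alternative, the 3KL, combines three separate entropy estimates.

Vollmer, Rutter and Böhm [16] showed that both have complexity $\Theta(n\log n)$ on static data and inferred a lower bound of $\Omega(\log n)$ per update. Their data structure ADEMI comes within a factor $\log\log n$ of this bound for the 3KL. For the KSG they obtain linear update time, and they leave open whether a sublinear algorithm or a stronger lower bound exists.

We address the lower bound. A worst-case bound alone would say little about the intended use of an estimator, whose input is a random sample. On uniform samples, bucketing speeds up sorting and nearest-neighbor search, and Kraskov et al. report linear running time for the static KSG on smooth distributions. One might therefore expect constant-time updates on such data. We show that accurate KSG updates need nearly $\log^2 n$ memory accesses on *every* distribution whose density is continuous and positive somewhere.

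**Challenges.** First, a reduction from a known hard problem builds a special point set. Here we control neither the points nor their order, so the hard instance has to be found inside a typical sample.

Second, there are no separate queries. The only output is one number per arrival, and this number mixes the nonlinear contributions of all points. Moving a point can change its neighbors and many marginal counts, which makes it difficult to isolate independent random choices.

**Our Contributions.** All results concern two one-dimensional attributes and a fixed number $k$ of neighbors.

*A lower bound on random streams.* In Section 4 we show that accuracy $n^{-7/4-\gamma}$ requires $\Omega((\log n/\log\log n)^2)$ cell probes per update, on independent samples from any density that is bounded away from zero on some square. This covers the linear, quadratic, periodic and independent benchmark distributions of [16]. To our knowledge, no larger cell-probe bound is known for any explicit dynamic problem whose operations and answers have $O(\log n)$ bits, even in the worst case.

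*A separation of the two estimators.* For worst-case updates with $O(\log n)$-bit coordinates, the bound holds at accuracy $n^{-1-\gamma}$. At this accuracy, no word-RAM data structure for the KSG can match the update time that ADEMI achieves for the 3KL. At accuracy $n^{-c}$ with $c<1/3$, a randomized one can.

*A code inside the sample.* Our main tool, in Section 5, is a structural property of the KSG. Regard the estimate as a function of the next point to arrive. In a typical sample, this function is an error-correcting encoding of the positions of many recent points.

## 2 FUNDAMENTALS

**The KSG Estimator.** We use the version of the KSG studied in [16]. Let $P\subseteq\mathbb R^2$ be finite and *tie-free*: no two points share a coordinate, and no two points have the same $L_\infty$-distance from a third. Samples from a density are tie-free almost surely.

The *$x$-interval* of $p\in P$ is the smallest closed interval centered at $x_p$ that contains the $x$-values of the $k$ nearest neighbors of $p$ in the $L_\infty$-norm. The *marginal count* $C_x(p)$ is the number of other points whose $x$-value lies in this interval. The $y$-interval and $C_y(p)$ are analogous. With the digamma function $\psi$, put

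$$F(P)=\sum_{p\in P}\big(\psi(C_x(p))+\psi(C_y(p))\big),\qquad \widehat{I_{KSG}}(P)=\psi(|P|)+\psi(k)-\frac1k-\frac{F(P)}{|P|}. \tag{1}$$

We use that $\psi(c+1)-\psi(c)=1/c$. The estimate is invariant under translations and under scaling both axes by the same factor.

**The Cell-Probe Model.** In this model [18], memory consists of $2^w$ cells of $w$ bits. We allow any $w\le\log^2 n$, with logarithms to base 2. An operation adaptively reads and writes cells and pays one *probe* per access. Computation is free, and only the cells persist between operations. Each operation has free access to a shared random string and to its own arguments, which may be real numbers. All procedures are assumed measurable.

A cell-probe bound applies to every word-RAM implementation, regardless of its instruction set or space usage. It does not apply to machines that store real numbers of unbounded precision at unit cost.

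**Why Not Computation Trees?** The bounds of [16] use algebraic computation trees. In that model, $O(\log n)$ comparisons per update already determine the KSG. To see this, keep the points sorted by $x$, $y$, $x+y$ and $x-y$. These orders identify, for each point, the $k$ closest points in each of the eight cones bounded by the axes and diagonals. Its neighbors and reverse neighbors are among these $8k$ points. An update thus changes $O(1)$ intervals, and binary search places their endpoints in a sorted list of all coordinates and endpoints. This list determines every count. A stronger lower bound must therefore charge for the bookkeeping, as the cell-probe model does.

**Anti-Concentration.** Besides the Chernoff and Hoeffding bounds, we use Erdős's form of the Littlewood–Offord inequality [4]. If $|d_1|,\dots,|d_m|\ge d>0$ and $s_1,\dots,s_m$ are independent fair bits, then for every half-open interval $I$ of length $d$,

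$$\Pr\Big[\sum_i s_id_i\in I\Big]\le 2^{-m}\binom{m}{\lfloor m/2\rfloor}\le\frac1{\sqrt m}. \tag{2}$$

## 3 RELATED WORK

**MI on Data Streams.** The closest work is [16], which defines the update problem. MISE [7] approximates KSG estimates over time intervals of a stream, and Boidol and Hapfelmeier [2] approximate the 3KL on sliding windows. Vollmer and Böhm [15] approximate the static KSG by averaging a random subset of its summands. We reuse that idea in Theorem 4.3. We know of no published super-logarithmic lower bound for KSG updates, and of no published update-time lower bound for the KSG on random data.

**Cell-Probe Complexity.** Larsen [11] proved the first bound of order $(\log n/\log\log n)^2$, for weighted range counting, and Weinstein and Yu [17] extended it to amortized time. Ko recently reached this order for Boolean problems, including amortized multiphase disjointness [8] and zero-error range parity [9]. For sliding windows with one output per arrival, Clifford and Jalsenius [3] proved a logarithmic bound for online convolution. A reduction from one of these problems would give hardness only on the point sets it constructs.

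**Techniques.** Our proof follows Larsen's combination of the chronogram method [5] with cell sampling [13]. We handle amortization by choosing a random time, as in [5, 8], and we treat batches of queries, as in [12, 14]. The final count is the argument behind the Johnson bound in coding theory. Shielded local configurations are a classical device for variance lower bounds in geometric probability [1]. The new ingredients are a configuration that changes the neighbor graph while preserving both marginal samples, and the proof that such configurations make the KSG a code.

## 4 LOWER BOUNDS

We first recall the problem of [16] and then define its version for random streams. All formal proofs are in Appendix A.

**Problem 1 (KSG-Update).** *Maintain a set $P\subseteq\mathbb R^2$ under insertions and deletions, and report $\widehat{I_{KSG}}(P)$ after each change.*

**Problem 2 (KSG-Stream).** *Let $p_1,\dots,p_{2n}$ be independent samples from a distribution $\mu$. The first $n$ points are preprocessed at no cost. For $t=n+1,\dots,2n$, update $t$ receives $t$, $p_t$ and $p_{t-n}$, and reports $\widehat{I_{KSG}}(W_t)$. In the sliding version, $W_t=\{p_{t-n+1},\dots,p_t\}$. In the growing version, $W_t=\{p_1,\dots,p_t\}$.*

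A data structure for KSG-Stream may depend on $\mu$ and $n$. Its *cost* is the expected total number of probes divided by $n$. An update *fails at accuracy $\varepsilon$* if its output differs from the estimate by more than $\varepsilon$. The *failure rate* is the expected fraction of updates that fail. We call $\mu$ *admissible* if it has a density that is bounded below by a positive constant on some square.

**Theorem 4.1.** *For every admissible $\mu$ there is an $\eta>0$ such that the following holds for all fixed $k\ge1$ and $0<\gamma\le1/4$. Every data structure for either version of KSG-Stream with failure rate at most $\eta$ at accuracy $n^{-7/4-\gamma}$ has cost $\Omega((\log n/\log\log n)^2)$.*

*Proof.* See Appendix A.4. □

If the input may be chosen freely, a coarser accuracy suffices. It is only slightly finer than the weight $1/n$ of a single summand in Equation 1.

**Corollary 4.2.** *Fix $k\ge1$ and $\gamma>0$, and let $w=\Theta(\log n)$. Consider KSG-Update on at most $n$ points with $O(\log n)$-bit coordinates. Suppose that, on every update sequence, a data structure reports each estimate of a tie-free set within $n^{-1-\gamma}$ with probability at least $2/3$. Then some sequence of $O(n)$ updates, starting from the empty set, takes $\Omega(n(\log n/\log\log n)^2)$ probes in expectation.*

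*Proof.* See Appendix A.5. □

On such coordinates, ADEMI maintains the 3KL to any fixed inverse-polynomial accuracy in amortized time $O(\log n\log\log n)$, since each logarithm can be stored rounded to $O(\log n)$ bits. The corollary therefore separates the two estimators. The next theorem shows that the accuracy requirement cannot be dropped.

**Theorem 4.3.** *Fix $k\ge1$ and $0<c<1/3$. Consider update sequences, chosen in advance, on tie-free sets of $\Theta(n)$ points. After preprocessing, a randomized data structure reports each KSG estimate within $n^{-c}$ with probability at least $1-1/n$, in amortized time $O(\log n\log\log n)$.*

*Proof.* See Appendix A.6. □

## 5 A CODE INSIDE A RANDOM SAMPLE

This section concerns only the estimator. We identify two kinds of random bits in a sample: *hidden bits*, which form the message, and *switch states*, which determine the code. Throughout, $n$ is sufficiently large, and constants may depend on $\mu$, $k$ and $\gamma$.

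### 5.1 Setting

After translating and scaling, the density of $\mu$ is at least some $\alpha\in(0,1)$ on $[0,1]^2$. We generate each sample by first drawing a label. With probability $\alpha$ the label is *uniform*, and the point is uniform in $[0,1]^2$. Otherwise the point is drawn from the normalized remainder of the density.

Let $P$ consist of between $n-1$ and $2n$ independent samples, and let

$$n^{1/2+\gamma/20}\le N\le n^{1/2+\gamma/10}. \tag{3}$$

Between $N/2$ and $N$ of the samples, specified in advance by their indices, are *epoch points*. A point is *free* if it has the uniform label and is not an epoch point. All other points of $P$ are *bound*. We set

$$K=\lceil3\sqrt n\rceil,\quad J=\lceil K/2\rceil,\quad L=\lfloor N/K\rfloor,\quad \ell=\lceil\alpha L/2400\rceil,\quad B=\lceil n^{\gamma/4}\rceil,\quad \theta=2n^{-3/4-\gamma}.$$

Then $|P|\le K^2/4$, $L=\Omega(n^{\gamma/20})$, $\ell\le L\le n^{\gamma/10}$ and $J\ell=\Theta(N)$.

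Divide $[0,1]^2$ into $K\times K$ equal *boxes*. A *column* is the infinite vertical strip through a stack of $K$ boxes. Fewer than $K/2$ columns contain more than $K/2$ bound points. We select the leftmost $J$ of the other columns and number them $1,\dots,J$.

Each box has *local coordinates*, in which it is the square $[-100,100]^2$. The boxes of a column share their local $x$-coordinate.

### 5.2 Switches and Hidden Points

**Switches.** A point is *near* a location if both of its local coordinates differ from it by less than $1/2$. A box in a selected column is a *switch* if it contains exactly $4k+6$ points, all of them free, placed as follows.

| Role | Points and locations |
|---|---|
| Three clusters | $k+1$ points near each of $(-30,30)$, $(-40,-30)$, $(40,-30)$ |
| Fourth cluster | $k-1$ points near $(28,28)$, a point $z$ near $(30,30)$, and one point near $(32,32)$ |
| Movable points, state 1 | $u$ near $(20,20)$ and $v$ near $(-20,-20)$ |
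| Movable points, state 0 | $u$ near $(20,-20)$ and $v$ near $(-20,20)$ |

*Toggling* a switch exchanges the $y$-values of $u$ and $v$. This changes its state, but it changes neither the set of $x$-values nor the set of $y$-values of $P$. For a switch $e$, let $s_e$ be its state and put $a_e=2x_u-x_z$ and $r_e=x_z$. Let $\sigma$ be the local $x$-range $(9.5,10.5)$.

**Lemma 5.1.** *Consider a switch $e$ in either state, with arbitrary points outside its box.*

1. *No point has $u$ or $v$ among its $k$ nearest neighbors.*
2. *The $k$ nearest neighbors of each movable point belong to the cluster in its quadrant, and its $x$-interval lies inside the column.*
3. *In state 1, the $x$-interval of $u$ is $[a_e,r_e]$. No other endpoint of an $x$-interval of $u$ or $v$, in either state, lies in $\sigma$.*

*Proof.* See Appendix A.1. □

**Hidden Points.** In each column, split the local $x$-range $(29.5,30.5)$ into $L$ equal *slots*. A *candidate* of a slot is an epoch point with the uniform label whose $x$-value lies in the left or right third of the slot. In each selected column, take the leftmost $\ell$ slots that have a candidate. The candidate of smallest index in each of these slots is a *hidden point*.

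The *bit* of a hidden point says which outer third it lies in. *Flipping* the bit translates the point horizontally to the other outer third. Hidden points are bound, so they lie outside all switches.

**Regular Samples.** Split $\sigma$ into $B^2$ equal *pieces*.

**Lemma 5.2.** *There is an $A=\Omega(n^{1/2-3\gamma/5})$ such that, with probability $1-o(1)$, every selected column has the following properties.*

1. *At least $\ell$ slots have a candidate.*
2. *The column contains at most $K$ free points.*
3. *For every piece and every slot, at least $A$ switches $e$ have $a_e$ in the piece and $r_e$ in the middle third of the slot.*

*Proof.* See Appendix A.2. □

We call such a labeled sample *regular*. It has hidden bits $b=(b_1,\dots,b_J)$, with $b_j\in\{0,1\}^\ell$, and switch states $s=(s_e)_e$. Its *skeleton* is the labeled sample obtained by setting all these bits and states to 0.

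Flips and toggles keep every point in its box. They preserve the selected columns, the switches, the values $a_e$ and $r_e$, the identity of the hidden points, and regularity. They commute, and they preserve the probability measure because they only translate or exchange coordinates of uniform points within $[0,1]^2$. Hence, **given the skeleton, all bits of $b$ and $s$ are independent and fair.** We write $P(b,s)$ for the corresponding sample.

### 5.3 The Distance of the Code

Let $R_j$ be the set of locations with local $x$-coordinate in $\sigma$ that lie in a box of column $j$ that is not a switch. A switch has at least 10 free points, so at most $K/10$ boxes of the column are switches. Thus

$$\operatorname{area}(R_j)\ge\frac{9}{10}\cdot\frac1{200K}\ge\frac1{250K}. \tag{4}$$

**Theorem 5.3.** *Fix the skeleton of a regular sample. With probability $1-o(1)$ over $s$, uniformly in the skeleton, the following holds for all pairs $b,b'$. All but at most $J/10$ of the indices $j$ with $b_j\ne b'_j$ satisfy*

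$$\Pr_{q\in R_j}\Big[\big|F(P(b,s)\cup\{q\})-F(P(b',s)\cup\{q\})\big|\le2\theta\Big]\le n^{-\gamma/20}, \tag{5}$$

*where $q$ is uniform in $R_j$.*

*Proof.* See Appendix A.3. □

The idea is that flipping one hidden bit changes the count of every interval $[a_e,r_e]$ that ends in the middle third of its slot. The left endpoints of these intervals are spread over all of $\sigma$. As $q$ moves across $\sigma$, the difference in (5) performs a random walk driven by the switch states, and such a walk is rarely close to any prescribed value.

## 6 CONCLUSIONS

We have proven a cell-probe bound of $\Omega((\log n/\log\log n)^2)$ for maintaining the KSG at accuracy $n^{-7/4-\gamma}$ on samples from any admissible distribution. This answers the lower-bound question of [16] in that model. It also shows that smoothness of the data, knowledge of the distribution and the absence of deletions do not remove the difficulty. The result is asymptotic, and we have not optimized its constants.

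**Future Work.** We do not claim that the bound is tight. Raising it substantially would require a new record for dynamic cell-probe lower bounds. The accuracy at which super-logarithmic time becomes necessary also remains open. Our results place its exponent between $1/3$ and $1$ in the worst case, and between $1/3$ and $7/4$ on random streams. In particular, our lower bounds concern reproducing the estimator numerically. They do not cover errors of order $n^{-1/2}$, the usual scale of sampling noise.

## A FORMAL PROOFS

We ignore events of probability zero, such as ties and points on boundaries.

### A.1 Proof of Lemma 5.1

All distances are in local coordinates. Each cluster has $k+1$ points and diameter less than 5, and its distance from every other point exceeds 7. So cluster points find their $k$ nearest neighbors in their own cluster.

A movable point is within distance 21 of all points of the cluster in its quadrant. It is more than 39 away from every other point. So its neighbors belong to that cluster.

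Let $p$ lie outside the box, with $\|p\|_\infty=r\ge100$. The coordinates of the cluster in the quadrant of $p$ have absolute values between $27.5$ and $40.5$. These $k+1$ points are therefore within distance $\max(r-27.5,\,40.5)=r-27.5$ of $p$. Both $u$ and $v$ are farther than $r-20.5$ from $p$. This completes the proof of (1).

In state 1, the points near $(28,28)$ are closer to $u$ than $z$ in both coordinates, and the point near $(32,32)$ is farther in both. So $z$ is the $k$-th neighbor of $u$, and the $x$-interval of $u$ is $[2x_u-x_z,x_z]$. The other three intervals are those of $v$ in state 1, of $u$ in state 0, and of $v$ in state 0. Their endpoints are within $1.5$ of those of $[-40,0]$, $[0,40]$ and $[-30,-10]$, respectively. This proves (2) and (3). □

### A.2 Proof of Lemma 5.2

*Property (1).* Fix any of the $K$ columns and reveal the epoch points one at a time. While fewer than $L/2$ slots have a candidate, the next point is a candidate of a new slot with probability at least

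$$\alpha\cdot\frac1{200K}\cdot\frac23\cdot\frac12=\frac{\alpha}{600K}.$$

There are at least $N/2$ epoch points. The final number of slots with a candidate therefore stochastically dominates the minimum of $L/2$ and a binomial variable with mean at least $\alpha L/1200$. By the Chernoff bound, it is less than $\ell$ with probability $e^{-\Omega(L)}$. A union bound covers all columns.

*Properties (2) and (3).* Condition on the labels and the bound points, which determine the selected columns. With probability $1-o(1)$, the number $M$ of free points is at least $\alpha n/2$. Replace the free points by a homogeneous Poisson process on $[0,1]^2$ with mean $M$. This process has exactly $M$ points with probability $\Omega(n^{-1/2})$. It thus suffices to show that the two properties fail with probability $\exp(-n^{\Omega(1)})$ in the Poisson model.

The number of free points in a column has mean $M/K\le K/4$, so the Chernoff bound gives (2).

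The boxes receive independent numbers of free points, with mean $M/K^2\in[\alpha/20,1/4]$. A box without bound points is therefore a switch with probability at least some $c_0=c_0(\alpha,k)>0$. Each selected column has at least $K/2$ such boxes.

Given that a box is a switch, $x_u$ and $x_z$ are independent and uniform on $(19.5,20.5)$ and $(29.5,30.5)$. Given $x_z$, the value $a_e$ is uniform on $(39-x_z,\,41-x_z)$, an interval of length 2 that contains $\sigma$. A specified piece and a specified middle third are thus hit together with probability $1/(6B^2L)$.

Put $A=c_0K/(24B^2L)=\Omega(n^{1/2-3\gamma/5})$. The count in (3) is a sum of independent indicators with mean at least $2A$. It is less than $A$ with probability $e^{-\Omega(A)}$. A union bound over columns, pieces and slots finishes the proof. □

### A.3 Proof of Theorem 5.3

Fix $b$ and $b'$, and put

$$\Delta(q)=F(P(b,s)\cup\{q\})-F(P(b',s)\cup\{q\}).$$

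For a switch $e$, let $c_e(b)$ be the number of points of $P(b,s)$, other than its point $u$, with $x$-value in $[a_e,r_e]$. This number does not depend on $s$. A selected column has at most $3K/2$ points, so $1\le c_e(b)\le2K$. Let $d_e=1/c_e(b)-1/c_e(b')$.

**Claim 1.** *For $q\in R_j$,*

$$\Delta(q)=G(q)+\Gamma_j(s)+\sum_{e\text{ in column }j}s_e\,d_e\,\mathbf 1[x_q\ge a_e], \tag{6}$$

*where $G$ does not depend on $s$, and $\Gamma_j$ does not depend on $q$.*

*Subproof.* The point $q$ and the hidden points lie outside all switches, so Lemma 5.1 applies to every switch in both point sets. We split the summands of $F$ into three groups.

First, consider the points that are not movable, including $q$. By Lemma 5.1(1), their neighbors can be determined after removing all movable points. Their intervals are thus independent of $s$, and so are the sets of all $x$-values and all $y$-values. The summands of these points therefore contribute a function $G(q)$.

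Second, consider the $y$-counts of movable points. Their $y$-intervals depend only on the state of their switch, and flips change no $y$-value. These summands are equal for $b$ and $b'$, so they cancel.

Third, consider the $x$-counts of movable points. By Lemma 5.1(2,3), such a count is constant over $q\in R_j$, unless it belongs to the point $u$ of a switch $e$ in column $j$ with $s_e=1$. In that case the summand for $b$ is

$$\psi\big(c_e(b)+\mathbf 1[x_q\ge a_e]\big)=\psi(c_e(b))+\frac{\mathbf 1[x_q\ge a_e]}{c_e(b)},$$

and likewise for $b'$. Collecting all terms that are constant in $q$ into $\Gamma_j(s)$ gives (6). ■

Divide $\sigma$ into $B$ groups of $B$ consecutive pieces. This cuts $R_j$ into parts $R_{j,1},\dots,R_{j,B}$ of equal area. For a uniform point of $R_{j,i}$, the $x$-value is uniform on the $i$-th group. Define

$$\kappa_{j,i}=\sup_{c\in\mathbb R}\ \Pr_{q\in R_{j,i}}\big[|\Delta(q)-c|\le2\theta\big].$$

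Adding a constant to $\Delta$ on $R_{j,i}$ does not change $\kappa_{j,i}$. By (6), $\kappa_{j,i}$ therefore depends only on the states of the switches in column $j$ whose value $a_e$ lies in the $i$-th group. Hence all the variables $\kappa_{j,i}\in[0,1]$ are independent.

**Claim 2.** *If $b_j\ne b'_j$, then $\mathbb E_s[\kappa_{j,i}]\le2/\sqrt B$ for every $i$.*

*Subproof.* Choose a slot of column $j$ whose hidden bit differs between $b$ and $b'$. Call a switch of the column *active* if $r_e$ lies in the middle third of this slot.

For an active switch, the hidden point of the slot lies in $[a_e,r_e]$ under exactly one of $b$ and $b'$. Every other hidden point stays in its own slot, which contains neither $a_e$ nor $r_e$. Thus $|c_e(b)-c_e(b')|=1$, and $|d_e|\ge1/(4K^2)$.

Let $q,q'$ be independent and uniform in $R_{j,i}$. For every $s$,

$$\kappa_{j,i}^2\le\Pr_{q,q'}\big[|\Delta(q)-\Delta(q')|\le4\theta\big].$$

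With probability at least $1-3/B$, an entire piece lies between $x_q$ and $x_{q'}$. Fix such a pair. By (6) and Lemma 5.2(3), the difference $\Delta(q)-\Delta(q')$ contains the terms $\pm s_ed_e$ of at least $A$ active switches. Condition on all other states, which fixes the remaining terms.

The interval $[-4\theta,4\theta]$ is covered by $O(1+\theta K^2)=O(n^{1/4-\gamma})$ half-open intervals of length $1/(4K^2)$. By (2), the difference lies in it with probability

$$O\big(n^{1/4-\gamma}/\sqrt A\big)=O(n^{-7\gamma/10})\le1/B.$$

So $\mathbb E_s[\kappa_{j,i}^2]\le4/B$, and the claim follows from the Cauchy–Schwarz inequality. ■

The left side of (5) is at most $\bar\kappa_j=\frac1B\sum_i\kappa_{j,i}$. Call an index $j$ with $b_j\ne b'_j$ *exceptional* if $\bar\kappa_j>2B^{-1/2}+B^{-1/4}$. This threshold is at most $n^{-\gamma/20}$, so only exceptional indices can violate (5).

By Claim 2 and Hoeffding's inequality, an index is exceptional with probability at most $e^{-2\sqrt B}$, independently of the others. The probability that some pair $b,b'$ has more than $J/10$ exceptional indices is therefore at most

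$$4^{J\ell}\cdot2^J\cdot e^{-J\sqrt B/5}.$$

This is $o(1)$, because $\ell\le n^{\gamma/10}$ and $\sqrt B\ge n^{\gamma/8}$. □

### A.4 Proof of Theorem 4.1

Put $\eta=\alpha/10^6$, and let $T$ be the cost of the data structure. We may assume $T\le\log^2n$. We first find an epoch whose cells are rarely probed. We then show that a short message lets us predict many answers, and compare this with Theorem 5.3.

Let $\beta=\lceil\log^5n\rceil$. The number $D$ of powers $N$ of $\beta$ that satisfy (3) is $\Theta(\log n/\log\log n)$. For such an $N$ and a time $\tau\in(3n/2,2n]$, the *epoch* consists of the updates $\tau-N,\dots,\tau-N/\beta-1$. A cell is an *epoch cell* if its last write before update $\tau$ occurs in the epoch. It is a *recent cell* if that write occurs after the epoch.

**Claim 3.** *We can fix the random string, $\tau$ and $N$ so that, over the random stream:*

- *update $\tau$ fails with probability at most $10\eta$;*
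- *update $\tau$ probes at most $10T/D$ epoch cells in expectation;*
- *the expected number of epoch cells is at most $10NT$;*
- *the expected number of recent cells is at most $10NT/\beta$.*

*Subproof.* Choose the string at random, and choose $\tau$ and $N$ uniformly and independently. There are at least $n/2$ values of $\tau$, so the failure probability is at most $2\eta$. For fixed $\tau$, the $D$ epochs are disjoint. Update $\tau$ therefore probes at most $2T/D$ epoch cells on average.

Each update is among the $N$ updates preceding $\tau$ for at most $N$ values of $\tau$. Hence the number of epoch cells, divided by $N$, has mean at most $2T$. The same holds for the number of recent cells divided by $N/\beta$. By Markov's inequality, each of the four requirements excludes at most a fifth of the choices. ■

The data structure is now deterministic. We apply Section 5 to $P=W_\tau\setminus\{p_\tau\}$, with the points inserted during the epoch as epoch points. Call the history $p_1,\dots,p_{\tau-1}$ *cheap* if, conditioned on it, all four bounds of Claim 3 hold with 100 in place of 10. By Markov's inequality, this has probability at least $6/10$.

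By Lemma 5.2 and Theorem 5.3, with probability at least $1/2$ the history is cheap, $P$ is regular, and $s$ has the property in Theorem 5.3. We can therefore fix a skeleton, such an $s$, and all points of the history outside $P$, so that at least half of the $2^{J\ell}$ strings $b$ give a cheap history. Call these strings cheap, and write $F_b(q)=F(P(b,s)\cup\{q\})$.

Only epoch points depend on $b$. In particular, the memory before the epoch and the argument $p_{\tau-n}$ are now fixed. Put

$$h=\frac{10^6\,T}{\alpha D},\qquad\lambda=2^{-J-1}\beta^{-Jh}.$$

Since $h=O(\log^2n)$ and $J=O(\sqrt n)$, Equation 3 gives $1/\lambda=2^{o(N)}$.

**Claim 4.** *Each cheap $b$ can be assigned one of $2^{o(N)}$ messages with the following property. The message determines a set $S\subseteq\{1,\dots,J\}$ with $|S|\ge4J/5$ and a function $g$, such that*

$$E_b=\big\{(q_j)_{j\in S}:\ |g(q_j)-F_b(q_j)|\le\theta\text{ for all }j\in S\big\}$$

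*has probability at least $\lambda$ under the uniform distribution on $\prod_{j\in S}R_j$.*

*Subproof.* Fix a cheap $b$. Call $q$ *easy* if update $\tau$ with $p_\tau=q$ does not fail and probes at most $h$ epoch cells.

Choose $j$ uniformly, and then $q$ uniformly in $R_j$. By (4), the density of $q$ is at most 500, and thus at most $500/\alpha$ times the density of $\mu$. The true point $p_\tau$ has distribution $\mu$ and is independent of the history. So for our $q$, the failure probability is at most $(500/\alpha)\cdot100\eta=1/20$, and the expected number of epoch cells probed is at most $h/20$.

It follows that $q$ is easy with probability at least $9/10$. Hence the set $S$ of indices $j$ for which at least half of $R_j$ is easy has size at least $4J/5$. A uniform tuple $(q_j)_{j\in S}$ consists of easy points with probability at least $2^{-J}$.

Sample each epoch cell independently with probability $1/\beta$. Fix a tuple of easy points, and run update $\tau$ separately for each of them from the same memory state. These runs probe at most $Jh$ epoch cells in total, and all of those cells are sampled with probability at least $\beta^{-Jh}$. Independently, by Markov's inequality, at most $200NT/\beta$ other cells are sampled with probability at least $1/2$.

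By averaging, there is a set $\mathcal C$ of at most $Jh+200NT/\beta$ epoch cells with the following property. With probability at least $\lambda$, a uniform tuple consists of easy points whose runs probe no epoch cell outside $\mathcal C$.

The message consists of $S$ and of the addresses and contents, just before update $\tau$, of all cells in $\mathcal C$ and all recent cells. Its length in bits is

$$J+O\big(w(1+Jh+NT/\beta)\big)=O(\sqrt n\log^4n+N/\log n)=o(N).$$

To define $g(q)$, take the fixed memory from before the epoch, overwrite it with the cells in the message, and run update $\tau$ on $q$. Convert the output into a value of $F$ using (1). If the run does not halt, put $g(q)=0$.

This memory differs from the true one only in epoch cells outside $\mathcal C$. If the true run probes none of them, the two runs coincide. If $q$ is also easy, then $|g(q)-F_b(q)|\le2n\cdot n^{-7/4-\gamma}=\theta$. ■

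Some message is shared by at least $2^{J\ell-o(N)}$ cheap strings. Fix it, together with its $S$ and $g$. Call two strings *far* if $b_j\ne b'_j$ for at least $J/5$ indices $j\in S$.

A string that is not far from $b$ differs from it in fewer than $2J/5$ blocks. There are at most $2^{J+2J\ell/5}$ such strings. Greedy selection therefore yields

$$2^{3J\ell/5-J-o(N)}=2^{\Omega(N)}$$

pairwise far strings with our message. Since $1/\lambda=2^{o(N)}$, we can keep exactly $m=\lceil2/\lambda\rceil\le3/\lambda$ of them.

Let $b,b'$ be two of these strings. A tuple in $E_b\cap E_{b'}$ satisfies $|F_b(q_j)-F_{b'}(q_j)|\le2\theta$ for all $j\in S$. By Theorem 5.3, Equation 5 holds for at least $J/10$ of these indices. The points $q_j$ are independent, so

$$\Pr[E_b\cap E_{b'}]\le n^{-\gamma J/200}.$$

The Bonferroni inequality now gives

$$1\ \ge\ m\lambda-\binom m2n^{-\gamma J/200}\ \ge\ 2-\frac{9}{2\lambda^2}\,n^{-\gamma J/200}.$$

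Thus $\lambda^2\le\frac92n^{-\gamma J/200}$. Taking logarithms and dividing by $2J$ yields

$$h\log\beta\ge\frac{\gamma}{400}\log n-O(1).$$

So $h=\Omega(\log n/\log\log n)$, and $T=\alpha Dh/10^6=\Omega((\log n/\log\log n)^2)$. □

### A.5 Proof of Corollary 4.2

We may assume $\gamma\le1/2$. Put $m=\lfloor n^\gamma\rfloor$, and let $\eta$ be the constant of Theorem 4.1 for the uniform distribution on $[0,1]^2$. Taking the median of a constant number of independent copies reduces the error probability to $\eta/2$.

Insert a fixed tie-free set $Q$ of $n-m$ points in $[3,4]^2$ with $O(\log n)$-bit coordinates. Then insert $m$ uniform points of $[0,1]^2$. Slide this window along a uniform stream for $\lceil n/m\rceil$ rounds of $m$ steps, with one deletion and then one insertion per step. This takes $O(n)$ updates in total.

To obtain short coordinates, round those of the $t$-th stream point down to multiples of $n^{-4}$, and add $tn^{-6}$ to keep the points distinct. All ties and marginal counts are determined by the signs of $O(n^3)$ affine forms in the stream coordinates, whose linear coefficients are bounded integers. Each nonconstant form is within $O(n^{-4})$ of zero with probability $O(n^{-4})$. So with probability $1-O(1/n)$, rounding creates no tie and changes no count.

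For a window $W$, no neighbor relation or interval connects $W$ and $Q$. Hence $F(W\cup Q)=F(W)+F(Q)$. An estimate for $W\cup Q$ with error $n^{-1-\gamma}$ gives $F(W)$ within $n^{-\gamma}\le1/m$, and thus $\widehat{I_{KSG}}(W)$ within $m^{-2}$.

Each round therefore solves sliding KSG-Stream with window size $m$ and failure rate at most $\eta$ at accuracy $m^{-2}$. Here the work before the round counts as preprocessing, and the points that expired before it count as part of the random string. The word size is $O(\log n)\le\log^2m$. By Theorem 4.1, each round takes $\Omega(m(\log m/\log\log m)^2)$ expected probes. Summing over the rounds and fixing a stream of at least average cost proves the corollary. □

### A.6 Proof of Theorem 4.3

We first show that one update changes the estimate by $O(\log n/n)$. By symmetry, it suffices to consider the insertion of a point $q$. At most $8k$ points have $q$ among their $k$ nearest neighbors [16, Theorem 5.1]. These points and $q$ itself change $F$ by $O(\log n)$.

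Every other point $p$ keeps its intervals. If its $x$-interval contains $x_q$, then its $x$-summand grows by $1/C_x(p)$. If, moreover, $x_p$ is the $r$-th closest $x$-value on its side of $x_q$, then $C_x(p)\ge\max(1,r-1)$. These changes sum to $O(\log n)$, and the same holds for $y$. Since $|F|=O(n\log n)$, the estimate changes by $O(\log n/n)$.

We maintain the dynamic $L_\infty$ nearest-neighbor structure of Kapoor and Smid [6], as ADEMI does. For fixed $k$, it supports updates and $k$-nearest-neighbor queries in amortized time $O(\log n\log\log n)$. We also maintain balanced search trees with subtree sizes for both attributes. This allows us to draw a random point and evaluate its summand in polylogarithmic time.

Once every $\lceil n^{1-c}/\log^2n\rceil$ updates, we estimate $F(P)/|P|$ by the mean of $\lceil n^{2c}\log^4n\rceil$ independent random summands. We report the resulting estimate until the next such refresh.

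The summands lie in an interval of length $O(\log n)$. By Hoeffding's inequality, the sampling error is at most $n^{-c}/2$ with probability $1-e^{-\Omega(\log^2n)}$. Between two refreshes, the true estimate moves by $O(n^{-c}/\log n)$. The amortized time for refreshing is $n^{3c-1}\log^{O(1)}n=o(1)$. □
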